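# Equilibrium Consumption under External Habit Formation beyond the Mean Field Horizon: Phase Transitions of Distributed Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical agents with power utility of exponent $p\in(0,1)$. Each trades her own log-normal stock and divides her consumption by the power $\alpha$ of the population's average habit. We assume that there is a bequest or that $\alpha<1$. For every $n\ge2$ and every horizon $T$, we prove that an exact symmetric Nash equilibrium exists in distributed strategies, where each agent observes only her own stock. We then analyze all such equilibria as $n\to\infty$ with $1\le T=O(\log n)$. They approach the mean field equilibrium at a polynomial rate if $T$ stays below a fixed fraction of $T_n^*=2(1-p)^2\sigma^2\mu^{-2}\log n$. If $T/T_n^*$ has a limit above one, the habit created by consumption remains random and comes from a bounded number of agents. Without a bequest, the portfolio can also change, from time zero onward. Under an explicit condition, satisfied whenever $\alpha<1/2$ or $T/\log n$ is large, it converges to the median of three proportions: Merton's proportion, the proportion for an internal habit, and the preference-free proportion $\mu/\sigma^2+\sigma^{-1}\lim\sqrt{2\log n/T}$.

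**Mathematics Subject Classification (2020):** 49N80, 91A15, 91B42, 91G10, 60F10

**Keywords:** Catching up with the Joneses, multiplicative habit formation, distributed Nash equilibrium, mean field limit, random energy model

## 1 Introduction

Habit formation preferences evaluate consumption against a standard built from earlier consumption; see Constantinides (1990). In the external version of Abel (1990) and Campbell and Cochrane (1999), the standard is set by the whole population. An individual takes it as given because the population is large.

Bo, Wang and Yu (2024) cast this argument as a mean field game (MFG) in the sense of Huang et al. (2006) and Lasry and Lions (2007). As in Lacker and Zariphopoulou (2019) and Lacker and Soret (2020), each agent specializes in one stock. The benchmark is the arithmetic average of all habits, including the agent's own. For multiplicative habits and a fixed horizon, they show that the mean field equilibrium yields an $O(n^{-1/2})$-Nash equilibrium. Liang and Zhang (2024) add relative wealth concerns and several types of agents. In both papers the multiplicative habit leaves Merton's portfolio unchanged, and the $n$-player equilibria are approximate.

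We ask when a population is large enough for its habit to be external. The answer depends on the horizon. We work with identical agents and symmetric equilibria in distributed strategies, and we make two contributions.

(i) *Exact equilibria and the range of validity of the MFG.* An agent's objective need not be concave, because she affects her own benchmark. We prove that her best response is nevertheless unique and that an exact equilibrium exists (Theorem 3.1). For $1\le T=O(\log n)$, we determine the size of the equilibrium habit up to constant factors (Theorem 4.1). This identifies the critical horizon
$$T_n^*=\frac{2(1-p)^2\sigma^2}{\mu^2}\log n .$$
Below a fixed fraction of $T_n^*$, every symmetric equilibrium approaches the mean field equilibrium. When $T/T_n^*$ has a limit above one, a bounded number of agents supply almost all of the habit created by consumption, and no law of large numbers holds (Theorem 4.2). No weak interaction assumption is needed.

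(ii) *A phase diagram for the portfolio.* Suppose that there is no bequest, $\alpha<1$, and $T/\log n$ has a positive finite limit. If this limit exceeds an explicit threshold, which is zero for $\alpha<1/2$, then on every fixed time interval the proportion held in the stock converges to
$$\operatorname{med}\left\{\frac{\mu}{(1-(1-\alpha)p)\sigma^2},\ \ \frac{\mu}{\sigma^2}+\frac1\sigma\lim\sqrt{\frac{2\log n}{T}},\ \ \frac{\mu}{(1-p)\sigma^2}\right\}\tag{1.1}$$
(Theorem 5.1). The last entry is the MFG prediction. The first is Merton's proportion for an agent whose habit is proportional to her own consumption. The middle entry involves no preference parameter: it directs the budget to the paths on which the agent is about as lucky as the luckiest of her peers. Thus an agent of weight $1/n$ may invest, from the outset, as if the habit were internal. For $\alpha>1/(1+p)$ the limiting portfolio jumps at the threshold. With a fixed positive bequest weight it remains Merton's, although the MFG still fails for the habit.

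For geometric Brownian motions without interaction, the failure of averaging at times of order $\log n$ is known. It is the freezing transition of the random energy model; see Derrida (1981), Ben Arous et al. (2005) and Peters and Adamou (2018). Our $T_n^*$ is that freezing time at the volatility of Merton's wealth. Related concentration effects appear in Bouchaud and Mézard (2000), Medo (2009) and Gabaix (2011). In our game the summands are chosen strategically, and the agents who dominate the sum change their behavior because they dominate it. Formula (1.1) results from this response. The main tool is a bound on the marginal cost of an agent's own habit that holds however rich she becomes.

Distributed equilibria already appear in Lasry and Lions (2007). Under monotonicity conditions, Cirant et al. (2025) compare them with open-loop and closed-loop equilibria, and Cohen and Zitridis (2026) study long horizons. Adlakha et al. (2015) justify a mean field approximation through light tails. Major players are specified in advance in Carmona and Zhu (2016), whereas here they emerge among identical agents.

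Section 2 sets up the game and Section 3 constructs equilibria. Sections 4 and 5 treat the habit and the portfolio over long horizons. Section 6 evaluates the limiting formulas, and Section 7 concludes.

## 2 The Market Model

Let $W^1,\dots,W^n$, $n\ge2$, be independent Brownian motions. Agent $i$ trades a bond with zero interest rate and a stock with dynamics $dS^i_t=S^i_t(\mu\,dt+\sigma\,dW^i_t)$, where $\mu,\sigma>0$. If she invests the amount $\Pi^i$ and consumes at the rate $C^i\ge0$, her wealth satisfies
$$dX^i_t=\Pi^i_t(\mu\,dt+\sigma\,dW^i_t)-C^i_t\,dt,\qquad X^i_0=x_0>0 .$$
A strategy is *admissible* if it is progressively measurable for the filtration of $(W^1,\dots,W^n)$, the integrals exist, and $X^i\ge0$. It is *distributed* if it is also adapted to the filtration of $W^i$. We write $\pi^i=\Pi^i/X^i$.

Given $z_0,\delta>0$, the average habit is
$$Z_t=z_0e^{-\delta t}+\sum_{i=1}^nV^i_t,\qquad V^i_t=\frac\delta n\int_0^te^{-\delta(t-s)}C^i_s\,ds .\tag{2.1}$$
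For $p\in(0,1)$ and a bequest weight $w\ge0$, agent $i$ maximizes
$$J_i=\frac1p\,\mathbb E\left[\int_0^T\Big(\frac{C^i_t}{Z_t^\alpha}\Big)^pdt+w\,(X^i_T)^p\right].\tag{2.2}$$
Our standing assumption is the following.

$\mathbf{(A_w)}$: Either $w>0$ and $\alpha\in(0,1]$, or $w=0$ and $\alpha\in(0,1)$.

**Definition 2.1.** A *symmetric equilibrium* is a profile of distributed strategies, each the same functional of its owner's Brownian motion, such that no agent can increase her payoff with another distributed strategy.

**Remark 2.1.** For $w=1$, (2.2) is the multiplicative objective of Bo, Wang and Yu (2024) with identical types. Their approximate equilibrium is distributed, but they allow deviations that observe all stocks. They also require bounded proportional controls, which we do not. Fully informed strategies are considered in Remark 4.1 and Theorem 5.1(iii).

We use the constants
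$$\lambda=\frac\mu\sigma,\quad\gamma=1-p,\quad k=\alpha p,\quad q=(1-\alpha)p,\quad\Gamma=1-q=\gamma+k,\quad b=\frac k\gamma ,$$
so that $1+b=\Gamma/\gamma$. Processes without an index belong to agent 1, and $(\mathcal F_t)$ is the filtration of $W=W^1$. Put
$$\xi_t=e^{-\lambda W_t-\lambda^2t/2},\qquad G_t=\xi_t^{-1/\gamma},\qquad m=\frac{\lambda^2(1+\gamma)}{2\gamma^2},\qquad a=\frac{\lambda^2p}{2\gamma^2}.$$
Then $\mathbb E G_t=e^{mt}$, $\mathbb E[\xi_tG_t]=e^{at}$ and $m-a=\lambda^2/\gamma$. For an admissible strategy,
$$M_t=\xi_tX_t+\int_0^t\xi_sC_s\,ds,\qquad dM_t=\xi_t(\sigma\Pi_t-\lambda X_t)\,dW_t,\tag{2.3}$$
is a supermartingale, so $\mathbb EM_T\le x_0$. Conversely, a nonnegative $(\mathcal F_t)$-adapted pair $(C,X_T)$ with $\mathbb E[\int_0^T\xi C\,dt+\xi_TX_T]=x_0$ is financed by a distributed strategy for which $M$ is a martingale (Karatzas and Shreve (1998), Section 3.3).

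The letters $c,K$ denote positive constants that may change between lines. We write $x\asymp y$ for $cy\le x\le Ky$.

## 3 Mean Field and n-player Equilibria

### 3.1 Mean field equilibrium

In the MFG, the agent responds to a deterministic habit, which must satisfy $Z'=\delta(\mathbb EC-Z)$ and $Z_0=z_0$. We need the equilibrium of Bo, Wang and Yu (2024) in a form that displays its dependence on $T$. For $\kappa>0$, define
$$z_\kappa(t)^{1+b}=(z_0e^{-\delta t})^{1+b}+\delta(1+b)\kappa\int_0^te^{-\delta(1+b)(t-s)+ms}\,ds,$$
$$B(\kappa)=\kappa\int_0^Te^{at}z_\kappa(t)^{-b}\,dt+\kappa w^{1/\gamma}e^{aT}.$$
For $x\ge1$ we have
$$z_\kappa\le z_{x\kappa}\le x^{\gamma/\Gamma}z_\kappa,\qquad x^{\gamma/\Gamma}B(\kappa)\le B(x\kappa)\le xB(\kappa).\tag{3.1}$$
If $\kappa$ is bounded, then also
$$z_\kappa(t)^{1+b}\ge c\kappa e^{mt},\qquad t\ge0 .\tag{3.2}$$

**Lemma 3.1.** *Let $\kappa_\infty$ solve $B(\kappa_\infty)=x_0$. The unique mean field equilibrium is*
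$$Z^\infty=z_{\kappa_\infty},\qquad C^\infty=\kappa_\infty G\,(Z^\infty)^{-b},\qquad X^\infty_T=\kappa_\infty w^{1/\gamma}G_T,\qquad\pi^\infty=\frac{\mu}{\gamma\sigma^2}.$$
*Uniformly in $T\ge1$, we have $\kappa_\infty\le K$ and $Z^\infty_T\ge ce^{\lambda^2T/\Gamma}$.*

*Proof.* Pointwise maximization with the budget multiplier $\kappa^{-\gamma}$ gives $C=\kappa GZ^{-b}$ and $X_T=\kappa w^{1/\gamma}G_T$. The consistency condition is then linear in $Z^{1+b}$, and its solution is $z_\kappa$. The budget equation $B(\kappa)=x_0$ has exactly one root by (3.1). Wealth is a deterministic function of time multiplied by $G_t$, which gives $\pi^\infty$.

Since $\kappa\int_0^1z_\kappa^{-b}dt\to\infty$ as $\kappa\to\infty$, the root is bounded. By (3.2) and $m>a$,
$$x_0\le K(\kappa_\infty e^{aT})^{\gamma/\Gamma}+K\kappa_\infty e^{aT}.$$
Hence $\kappa_\infty\ge ce^{-aT}$, and (3.2) gives the last claim. ∎

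### 3.2 Nash equilibrium in the n-player game

**Theorem 3.1.** *Under $\mathbf{(A_w)}$, a symmetric equilibrium in distributed strategies exists for every $n\ge2$ and $T>0$.*

We first solve the problem of one agent. If the others use distributed strategies, then $A=Z-V$ is independent of $W$, and $e^{\delta t}A_t$ is continuous and nondecreasing with initial value $z_0$. Set
$$\phi_t(z)=\mathbb E[(A_t+z)^{-k}],\qquad z\ge0 .$$
A *plan* is a nonnegative progressive process $C$ with
$$\operatorname{cost}(C):=\mathbb E\int_0^T\xi_tC_t\,dt<\infty,$$
defined on any filtered space on which $W$ is a Brownian motion. With $V$ given by (2.1), let
$$U(C)=\frac1p\,\mathbb E\int_0^TC_t^p\,\phi_t(V_t)\,dt,\qquad L_y(C)=U(C)-y\operatorname{cost}(C),\qquad Y=y\xi .$$

**Lemma 3.2.** *For each $y>0$, the functional $L_y$ has a maximizer. It is unique and adapted to $W$. It satisfies, $dt\otimes d\mathbb P$-a.e.,*
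$$Y_t\le C_t^{-\gamma}\phi_t(V_t)\le Y_t+Kn^{-\gamma}\sum_{j=0}^{\lfloor T-t\rfloor}e^{-\delta j}\,\mathbb E\big[A_{t+j}^{-\Gamma}\big],\tag{3.3}$$
*where $K$ depends only on $(p,\alpha,\delta)$. Moreover,*
$$q\,U(C)\le y\operatorname{cost}(C)\le p\,U(C).\tag{3.4}$$

*Proof. Step 1: existence.* Replacing $C$ by $C\wedge(\phi(V)/Y)^{1/\gamma}$ lowers $V$ and increases $L_y$, strictly if the plan changes. This proves the first inequality in (3.3). It also allows us to assume $C\le\bar KG$ with $\bar K=y^{-1/\gamma}(z_0e^{-\delta T})^{-b}$.

We now compactify as in El Karoui et al. (1987). Give the measurable functions $[0,T]\to[0,\bar K]$ the weak $L^2$ topology, and let $\mathcal Q_{\bar K}$ be the set of laws of $(W,C/G)$. This set is convex and compact. Indeed, its first marginal is fixed, and independence of the future increments of $W$ from the joint past is a closed linear condition.

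The path $V$ is a continuous function of $(W,C/G)$, and the cost is continuous on $\mathcal Q_{\bar K}$. The integrand of $U$ is concave in $C$ and bounded by a multiple of $G^p$. Hence $L_y$ is upper semicontinuous and attains its maximum.

*Step 2: all maximizers have the same cost.* Realize two maximizers $C^{(1)},C^{(2)}$ as conditionally independent given $W$. As in Yamada and Watanabe (1971), $W$ remains a Brownian motion in the joint filtration. Suppose that their costs satisfy $x_1<x_2$.

Take an independent Brownian motion $W'$. Then $\hat W_t=W'_{t\wedge\epsilon}+W_{t\vee\epsilon}-W_\epsilon$ is a Brownian motion. Relative to $\hat W$, consider the plan
$$\hat C_t=\mathbf 1_{\{t>\epsilon\}}\big(C^{(1)}_t\mathbf 1_{\{W'_\epsilon\le0\}}+C^{(2)}_t\mathbf 1_{\{W'_\epsilon>0\}}\big).$$
Omitting early consumption lowers $V$, so $U(\hat C)\ge\frac12U(C^{(1)})+\frac12U(C^{(2)})-O(\epsilon)$.

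In $L^2$ we have $\xi_\epsilon^{-1}=1+\lambda W_\epsilon+O(\epsilon)$, and $W_\epsilon/\sqrt\epsilon\to0$ weakly. Therefore $\mathbb E[\xi_\epsilon^{-1}\int_\epsilon^T\xi C^{(j)}dt]=x_j+o(\sqrt\epsilon)$. With $\mathcal N$ the standard normal distribution function,
$$\operatorname{cost}(\hat C)=\mathcal N(\lambda\sqrt\epsilon)x_1+\mathcal N(-\lambda\sqrt\epsilon)x_2+o(\sqrt\epsilon)=\frac{x_1+x_2}2-\lambda(x_2-x_1)\sqrt{\frac\epsilon{2\pi}}+o(\sqrt\epsilon).$$
For small $\epsilon$, the value $L_y(\hat C)$ exceeds the maximum, a contradiction.

*Step 3: uniqueness.* We use a lattice argument (compare Topkis (1998)). The derivatives of $V^{(1)}$ and $V^{(2)}$ agree a.e. where these processes coincide. Hence $V^{(1)}\vee V^{(2)}$ and $V^{(1)}\wedge V^{(2)}$ are generated by plans obtained by exchanging $C^{(1)}$ and $C^{(2)}$ on $\{V^{(1)}<V^{(2)}\}$. The exchange preserves the sum of the two values of $L_y$, so both new plans are maximizers. By Step 2 they have the same cost. Integration by parts gives
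$$\operatorname{cost}(C)=n\,\mathbb E\Big[\delta^{-1}\xi_TV_T+\int_0^T\xi_tV_t\,dt\Big],$$
which is strictly increasing in $V$. Thus $V^{(1)}=V^{(2)}$. Conditionally independent copies of a maximizer therefore coincide, so the maximizer is unique and adapted to $W$.

*Step 4: the inequalities.* Compare $C$ with $C+\epsilon\Delta$, where $\Delta\ge0$ is bounded and progressive. Convexity of $\phi_t$, Fatou's lemma and Fubini's theorem give
$$\mathbb E\int_0^T\Delta_tC_t^{-\gamma}\phi_t(V_t)\,dt\le\mathbb E\int_0^T\Delta_t\Big(Y_t+\frac\delta{np}\int_t^Te^{-\delta(s-t)}C_s^p|\phi_s'(V_s)|\,ds\Big)dt .\tag{3.5}$$
On $I=[r,r+1]\cap[0,T]$ we have
$$A_s+V_s\ge e^{-\delta}(A_r+\Theta_s),\qquad\Theta_s=\frac\delta n\int_r^sC_u\,du .\tag{3.6}$$
For arbitrary paths of $A$ and $C$, Hölder's inequality therefore yields
$$\frac1n\int_IC_s^p(A_s+V_s)^{-k-1}ds\le Kn^{-\gamma}\Big(\int_I\frac{\Theta_s'\,ds}{(A_r+\Theta_s)^{(k+1)/p}}\Big)^p\le Kn^{-\gamma}A_r^{-\Gamma}.$$
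Average over $A$ and use this in (3.5) with $r=t,t+1,\dots$. Since $\Delta$ is arbitrary, (3.3) follows.

Finally, $U(xC)\ge x^qU(C)$ for $x\ge1$, and $U(xC)\ge x^pU(C)$ for $x\le1$. As $L_y(xC)$ is maximal at $x=1$, we obtain (3.4). ∎

*Proof of Theorem 3.1.* Constants in this proof may depend on $n$ and $T$. Let $\mathcal Q$ be the compact convex set of laws in $\mathcal Q_{\bar K}$ with cost at most $x_0$, where $\bar K$ is chosen below. For $Q\in\mathcal Q$, generate $A$ from $n-1$ independent plans with law $Q$, and let $C^{Q,y}$ maximize $L_y$.

The functional $L_y$ is jointly upper semicontinuous in $Q$, $y$ and the law of the plan. For a fixed plan it is continuous in $(Q,y)$. By compactness and uniqueness, the law and the cost of $C^{Q,y}$ are continuous in $(Q,y)$. Consider the equation
$$\operatorname{cost}(C^{Q,y})+y^{-1/\gamma}w^{1/\gamma}e^{aT}=x_0 .\tag{3.7}$$
Its left side is at most $Ky^{-1/\gamma}$.

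We claim that the left side exceeds $x_0$ for all $y\le y_0$, with $y_0>0$ independent of $Q$ and $\bar K$. This is clear if $w>0$. If $w=0$, the inequality $\int C\,dt\le\sup_t\xi_t^{-1}\int\xi C\,dt$ shows that $\sup_tA_t$ is bounded in probability, uniformly in $Q$ and $\bar K$. A small constant consumption rate then gives $\max L_1\ge c$. By (3.4), $y\operatorname{cost}(C^{Q,y})\ge qc$ for $y\le1$, which proves the claim. Take $\bar K=y_0^{-1/\gamma}(z_0e^{-\delta T})^{-b}$.

Equation (3.7) thus has a root, and all roots lie in a fixed compact subinterval of $[y_0,\infty)$. At a root, the pair $C^{Q,y}$, $X_T=(w/Y_T)^{1/\gamma}$ maximizes the full Lagrangian and exhausts the budget. It is therefore a best response. Any other best response maximizes the same Lagrangian and so coincides with it. The law of the best response is consequently a continuous map of $\mathcal Q$ into itself. The Schauder–Tychonoff theorem gives a fixed point, and the corresponding plan is adapted to $W$. ∎

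The same argument shows that every symmetric equilibrium maximizes $L_y$ for some $y>0$ and satisfies (3.7). We fix such a $y$ and write $\kappa=y^{-1/\gamma}$. Then $X_T=\kappa w^{1/\gamma}G_T$.

## 4 Equilibrium Habit over Long Horizons

From now on, $n$ is large and $1\le T\le\tau\log n$ for a fixed $\tau$. Constants may depend on $\tau$ and the model parameters. They do not depend on $n$, $T$ or the choice of symmetric equilibrium.

### 4.1 A uniform estimate

We replace the mean $e^{mt}$ of $G_t$ by the truncated mean $g(t)>0$ defined by
$$\mathbb E[G_t\wedge ng(t)]=g(t).$$
This equation has a unique positive solution, which is continuous in $t$, and $g(0)=1$. Put
$$R_t=\frac{G_t}{ng(t)},\qquad\bar R_t=\int_0^te^{-\delta(t-s)}R_s\,ds,\qquad\underline R_t=\inf_{t-1\le s\le t}R_s\quad(t\ge1),$$
$$h(t)=\big((z_0e^{-\delta t})^{1+b}+\kappa g(t)\big)^{\gamma/\Gamma},\qquad f(t)=\kappa g(t)h(t)^{-b}.$$
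Observe that $f(t)\le h(t)\le z_0e^{-\delta t}+f(t)$.

**Theorem 4.1.** *Assume $\mathbf{(A_w)}$ and $1\le T\le\tau\log n$. For large $n$, every symmetric equilibrium satisfies $\kappa\le K$ and, for $t\le T$, $z\ge0$ and $r>0$,*
$$\phi_t(z)\asymp(h(t)+z)^{-k},\qquad\mathbb E[(h(t)/A_t)^r]\le K_r,\tag{4.1}$$
$$c f(t)(\underline R_t\wedge1)\mathbf 1_{\{t\ge1\}}\le V_t\le Kf(t)\bar R_t,\tag{4.2}$$
$$(1+KR_t^\gamma)^{-1/\gamma}\le\frac{C_t}{\kappa G_t\,\phi_t(V_t)^{1/\gamma}}\le1\quad\text{a.e.}\tag{4.3}$$
*Both $Z_t/h(t)$ and its reciprocal are bounded in probability, uniformly in $n$ and $t$.*

The proof uses some facts about log-normal sums, which we collect first. Define
$$N_t(x)=n\,\mathbb E\Big[\frac{R_t}x\wedge1\Big],\qquad\Lambda_t(x)=\sum_{j=2}^n\Big(\frac{\underline R^j_t}x\wedge1\Big),$$
so that $N_t(1)=1$. Also let
$$\omega(u)=\max_{u\theta^2\le1}\Big\{\frac{u(1+2\theta)}\gamma-u\theta^2\Big\}=\frac{u(1+\gamma)}{\gamma^2}-\Big(\Big(\frac{\sqrt u}\gamma-1\Big)^+\Big)^2 .\tag{4.4}$$

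**Lemma 4.1.** *There is $\nu\in(0,1)$ such that the following hold for $s\le t\le\tau\log n$.*

**(i)** *$N_t(x)\le x^{-\nu}$ for $x\ge1$, and $N_t(x)\ge x^{-\nu}\wedge\sqrt n$ for $x\le1$.*

**(ii)** *$cg(s)\le g(t)\le e^{m(t-s)}g(s)$.*

**(iii)** *For $x>0$,*
$$n\,\mathbb E\Big[\frac{\bar R_t}x\wedge1\Big]\le K\sum_{r=0}^{\lfloor t\rfloor}N_r\big(xe^{\delta(t-r)}\big).$$
*In particular, $\mathbb P(\sum_j\bar R^j_t>x)\le Kx^{-\nu}$ for $x\ge1$. For $t\ge1$ and $x\le1$,*
$$\mathbb P\big(\Lambda_t(x)\le c(x^{-\nu}\wedge\sqrt n)\big)\le\exp(-cx^{-\nu})+\exp(-c\sqrt n).$$

**(iv)** *If $\lambda^2t/(2\log n)\to u$, then $g(t)=n^{\omega(u)+o(1)}$. If also $u>\gamma^2$ and $\beta=\gamma/\sqrt u$, then $N_t(x)\to x^{-\beta}$ for each $x>0$, and $n\mathbb P(R_t>1)\to1-\beta$.*

*Proof.* (i) The case $t=0$ is immediate. For $t>0$, the variable $\log R_t$ is Gaussian with standard deviation $\varsigma=\lambda\sqrt t/\gamma\le K\sqrt{\log n}$. Suppose that $N_t(x)\le\sqrt n$. Then $\mathbb P(R_t>x)\le n^{-1/2}$, so $\log x$ lies $d\ge c\sqrt{\log n}$ standard deviations above the mean. The standard Gaussian hazard rate is at least its argument, whence
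$$\frac{\mathbb P(R_t>x/e)}{\mathbb P(R_t>x)}\ge\exp\Big(\frac d2\min\Big\{\frac1\varsigma,\frac d2\Big\}\Big)\ge1+c .$$
It follows that $\mathbb E[R_t/x;R_t\le x]\ge c\,\mathbb P(R_t>x)$. Thus $-xN_t'(x)\ge\nu N_t(x)$ whenever $N_t(x)\le\sqrt n$. Integrate this inequality from $x=1$.

(ii) The ratio $G_t/G_s$ is independent of $G_s$ and is at least one with probability at least $1/2$. Hence $N_t(g(s)/g(t))\ge1/2$, and (i) gives the lower bound. The conditional Jensen inequality gives $N_t(e^{m(t-s)}g(s)/g(t))\le1$, which is the upper bound.

(iii) By (ii),
$$\bar R_t\le K\sum_{r=0}^{\lfloor t\rfloor}e^{-\delta(t-r)}R_r\sup_{s\le1}\frac{G_{r+s}}{G_r}.$$
Each supremum is independent of $R_r$ and has a fixed finite mean. Subadditivity and concavity of $x\mapsto x\wedge1$ give the first bound. The second follows from (i), since $\mathbf 1_{\{\sum x_j>1\}}\le\sum(x_j\wedge1)$. Similarly, $\underline R_t\ge cR_{t-1}$ on an event of fixed positive probability that is independent of $R_{t-1}$. So $\mathbb E\Lambda_t(x)\ge cN_{t-1}(x)$. Now use Chernoff's bound $\mathbb P(\Lambda\le\mathbb E\Lambda/2)\le e^{-\mathbb E\Lambda/8}$.

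(iv) For $u=0$ use (ii). For $u>0$, substitute $W_t=\theta\lambda t$. Laplace's method gives
$$\frac{\log\mathbb E[n^{-D}G_t\wedge1]}{\log n}\to\max_\theta\Big\{\Big(\frac{u(1+2\theta)}\gamma-D\Big)\wedge0-u\theta^2\Big\}.$$
The limit is above $-1$ for $D<1+\omega(u)$ and below $-1$ for $D>1+\omega(u)$. This identifies the exponent of $g$.

If $u>\gamma^2$, the level $R_t=1$ therefore lies $d\sim\sqrt{2\log n}$ standard deviations above the mean, and $d/\varsigma\to\beta<1$. The density of $\log R_t$ at $l$, divided by its value at $0$, is $\exp(-ld/\varsigma-l^2/(2\varsigma^2))\to e^{-\beta l}$. Dominated convergence and $N_t(1)=1$ give the remaining limits. ∎

By (ii), $f(s)\le Kf(t)$ for $s\le t$, and $h(s)\asymp h(t)$ for $|s-t|\le1$.

*Proof of Theorem 4.1. Step 1: $\kappa$ is bounded.* For $w>0$ this follows from (3.7). Let $w=0$ and $\kappa\ge1$, and put $d=\gamma/(2k)$. On $[0,1]$, (3.3) gives $C\le K\kappa G$. By the budget constraint and Markov's inequality,
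$$\mathbb E\int_0^1C_t\,dt\le\kappa^dx_0+K\kappa\int_0^1\mathbb E[G_t;\xi_t<\kappa^{-d}]\,dt\le K\kappa^d .$$
Thus $\mathbb EA_t\le K\kappa^d$ for $t\le1$. By Jensen's inequality, consuming at the rate $x_0$ on $[0,1]$ earns at least $c\kappa^{-\gamma/2}$. Now (3.4) gives $\kappa^{-\gamma}x_0\ge qU(C)\ge c\kappa^{-\gamma/2}$, so $\kappa\le K$.

*Step 2: bounds in terms of one unknown constant.* Let
$$\rho=\max_{t\le T}h(t)\,\mathbb E[A_t^{-\Gamma}]^{1/\Gamma}\ge1,\qquad\epsilon=\rho^{-(1+b)}.$$
Since $k<\Gamma$, we have $\phi_t(0)\le(\rho/h(t))^k$. By (3.3), $C_t\le\rho^bnf(t)R_t$, and so
$$V_t\le K\rho^bf(t)\bar R_t .\tag{4.5}$$
By Lemma 4.1(iii), $A_t\le K\rho^bh(t)$ with probability at least $1/2$. Hence
$$\phi_t(z)\ge c(\rho^bh(t)+z)^{-k}.\tag{4.6}$$

Next, $\mathbb E[A_s^{-\Gamma}]\le(\epsilon\kappa g(s))^{-\gamma}$ and $Y_s=(n\kappa g(s)R_s)^{-\gamma}$. The upper bound in (3.3) and Lemma 4.1(ii) give
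$$C_s^{-\gamma}\phi_s(V_s)\le(n\kappa g(s))^{-\gamma}\big(R_s^{-\gamma}+K\epsilon^{-\gamma}\big).\tag{4.7}$$
For $s\in[t-1,t]$ we have $\phi_s(V_s)\ge e^{-\delta k}\phi_t(V_t)$. Integrating the resulting lower bound for $C_s$ yields
$$V_t\ge c\kappa g(t)\,\phi_t(V_t)^{1/\gamma}(\underline R_t\wedge\epsilon),\qquad t\ge1 .\tag{4.8}$$
We also record that, since $1-(1+x)^{-k}\le x^\gamma$,
$$\phi_t(z)\ge\phi_t(0)-z^\gamma\,\mathbb E[A_t^{-\Gamma}].\tag{4.9}$$

*Step 3: $\rho$ is bounded.* Let $t$ attain the maximum defining $\rho$, and suppose that $\rho$ exceeds a sufficiently large constant. Since $A_t\ge z_0e^{-\delta t}$, we have $h(t)\ge\rho z_0e^{-\delta t}$. Together with Step 1, this forces $t\ge1$ and $\kappa g(t)\ge h(t)^{1+b}/2$. Define
$$\zeta=\Big(\frac{\mathbb E[A_t^{-k}]}{\mathbb E[A_t^{-\Gamma}]}\Big)^{1/\gamma}=\epsilon\,h(t)^{1+b}\phi_t(0)^{1/\gamma}\ge c\,\epsilon^b\,\frac{h(t)}\rho ,\tag{4.10}$$
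where the inequality comes from (4.6).

By (4.9), either $V_t\ge2^{-1/\gamma}\zeta$ or $\phi_t(V_t)\ge\phi_t(0)/2$. In both cases, using (4.8) in the second,
$$V_t\ge c\zeta\Big(\frac{\underline R_t}\epsilon\wedge1\Big).$$
The same holds for every agent, so $A_t\ge c\zeta x\Lambda_t(\epsilon x)$ for all $x\in(0,1]$. As $\epsilon$ is small and $n$ is large, Lemma 4.1(iii) implies
$$\mathbb P(A_t\le2^{1/\gamma}\zeta x)\le\exp(-c(\epsilon x)^{-\nu})+\exp(-c\sqrt n).\tag{4.11}$$

By the definition of $\zeta$, the event $\{A_t>2^{1/\gamma}\zeta\}$ contributes at most half of $\mathbb E[A_t^{-\Gamma}]$. On its complement, sum (4.11) over dyadic values of $x$, using $A_t\ge z_0e^{-\delta T}\ge n^{-K}$. We obtain
$$\Big(\frac\rho{h(t)}\Big)^\Gamma=\mathbb E[A_t^{-\Gamma}]\le K\zeta^{-\Gamma}\exp(-c\epsilon^{-\nu})+n^K\exp(-c\sqrt n).$$
By (4.10) and $h(t)\le n^K$, this gives
$$1\le K\epsilon^{-b\Gamma}\exp(-c\epsilon^{-\nu})+o(1).$$
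Therefore $\epsilon\ge c$, that is, $\rho\le K$.

*Step 4: conclusion.* The estimate for $\phi$ follows from (4.6) and $\phi_t(z)\le\phi_t(0)\wedge z^{-k}$. Inequalities (3.3) and (4.7) give (4.3), and (4.5) gives the upper bound in (4.2). The lower bound is trivial when $V_t>h(t)$ and follows from (4.8) otherwise.

For $t\ge1$ we now have $A_t\ge z_0e^{-\delta t}+cf(t)x\Lambda_t(x)$ for all $x\le1$. Thus
$$\mathbb P(A_t<cxh(t))\le\exp(-cx^{-\nu})+\exp(-c\sqrt n).$$
Since $h(t)/A_t\le n^K$, every moment of this ratio is bounded. For $t\le1$ the ratio is itself bounded. The last assertion follows from these bounds and Lemma 4.1(iii). ∎

### 4.2 The critical horizon

Recall that $T_n^*=2\gamma^2\lambda^{-2}\log n$. To describe longer horizons we use the following assumption.

$\mathbf{(A_v)}$: $\lambda^2T/(2\log n)\to v\in(0,\infty)$ as $n\to\infty$.

The critical horizon corresponds to $v=\gamma^2$. Let $\Sigma=\sum_iV^i_T=Z_T-z_0e^{-\delta T}$ be the part of the terminal habit created by consumption.

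**Theorem 4.2.** *Assume $\mathbf{(A_w)}$ and take any sequence of symmetric equilibria.*

**(i)** *Fix $\epsilon>0$. If $1\le T\le(1-\epsilon)T_n^*$, then, with $c,K$ depending on $\epsilon$,*
$$\sup_{t\le T}\mathbb E\Big|\frac{Z_t}{Z_t^\infty}-1\Big|+\mathbb E\Big[\int_0^T\xi_t|C_t-C^\infty_t|\,dt+\xi_T|X_T-X_T^\infty|\Big]\le Kn^{-c}.$$

**(ii)** *Suppose that $\mathbf{(A_v)}$ holds with $v>\gamma^2$.*

- *(a) For every $\epsilon>0$ there is an integer $j$ such that, for large $n$ and with probability at least $1-\epsilon$, the $j$ largest of the $V^i_T$ sum to at least $(1-\epsilon)\Sigma$.*
- *(b) There are no deterministic $d_n$ such that $\Sigma/d_n\to1$ in probability, even along a subsequence. The ratio $Z_T/Z^\infty_T$ does not converge to one in probability.*
- *(c) If $w>0$, then $n^cZ_T/Z^\infty_T\to0$ in probability for some $c>0$.*
- *(d) If $p\le1/2$ or $v\le\gamma^2/p^2$, then $\Sigma/Z_T\to1$ in probability.*

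Part (i) rests on an estimate for times before $T_n^*$. We state it without requiring $T<T_n^*$, since it is used again in Section 5.

**Lemma 4.2.** *Fix $\epsilon>0$. For $t\le T\wedge(1-\epsilon)T_n^*$ (for almost every such $t$ in the second inequality),*
$$\mathbb E\Big|\frac{Z_t}{z_\kappa(t)}-1\Big|\le Kn^{-c},\qquad\mathbb E\big[\xi_t|C_t-\kappa G_tz_\kappa(t)^{-b}|\big]\le Kn^{-c}\,\kappa e^{at}z_\kappa(t)^{-b}.$$

*Proof.* We may assume $\epsilon\le\gamma$. In the stated range,
$$\mathbb E[(e^{-mt}G_t)^{1+\epsilon}]=\exp\Big(\frac{\lambda^2t\,\epsilon(1+\epsilon)}{2\gamma^2}\Big)\le n^{\epsilon-\epsilon^3}.$$
Using $x\wedge1\ge x-x^{1+\epsilon}$, we find $e^{mt}/2\le g(t)\le e^{mt}$ for large $n$. With Minkowski's inequality, this gives
$$1\le n\mathbb ER_t\le2,\qquad n\mathbb E[(R_t+\bar R_t)^{1+\epsilon}]\le Kn^{-\epsilon^3}.\tag{4.12}$$

Put $\hat C_t=\kappa G_t\phi_t(0)^{1/\gamma}$. Theorem 4.1 and (4.9) show that
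$$0\le\hat C_t-C_t\le K\hat C_t\big((R_t+\bar R_t)^\gamma\wedge1\big)\le K\hat C_t(R_t+\bar R_t)^\epsilon .$$
By (4.12), $\mathbb E[\hat C_t-C_t]\le Kn^{-\epsilon^3}\mathbb E\hat C_t$. The same relative bound holds with the weight $\xi_t$. Indeed, tilting by $G_t$ and by $\xi_tG_t$ gives $W$ the drifts $\lambda/\gamma$ and $p\lambda/\gamma$ respectively, and $R_t+\bar R_t$ increases with the drift.

Let $\bar z(t)=\mathbb EZ_t$. By Theorem 4.1 and (4.12), $\bar z\asymp h$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\eta_j|^r\le2\sum\mathbb E|\eta_j|^r$ for independent centered variables and $1\le r\le2$. With (4.2) and (4.12), it yields
$$\mathbb E|Z_t-\bar z(t)|+\mathbb E|A_t-\bar z(t)|\le Kn^{-c}h(t).$$
Now use $|A^{-k}-\bar z^{-k}|\le|A-\bar z|^{1/2}(A\wedge\bar z)^{-k-1/2}$, the Cauchy–Schwarz inequality and (4.1). We get $\phi_t(0)=(1+O(n^{-c}))\bar z(t)^{-k}$.

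The equation $\bar z'=\delta(\mathbb EC-\bar z)$ therefore becomes
$$(\bar z^{1+b})'=\delta(1+b)\big((1+O(n^{-c}))\kappa e^{mt}-\bar z^{1+b}\big).$$
Hence $\bar z=(1+O(n^{-c}))z_\kappa$ uniformly, and both claims follow. ∎

*Proof of Theorem 4.2.* (i) Lemma 4.2 and (3.7) give $x_0=(1+O(n^{-c}))B(\kappa)$. By (3.1), both $\kappa/\kappa_\infty$ and $z_\kappa/Z^\infty$ equal $1+O(n^{-c})$. Apply Lemma 4.2 again.

(ii)(a) Write $f=f(T)$ and $\beta=\gamma/\sqrt v<1$. By (4.2) and Lemma 4.1(iii), both $\Sigma/f$ and $f/\Sigma$ are bounded in probability. In the sum of Lemma 4.1(iii), the terms with $T-r$ bounded are controlled by Lemma 4.1(iv). The remaining terms are geometrically small by Lemma 4.1(i). Thus, for each $x>0$,
$$\limsup_n\,n\,\mathbb E[(V_T/f)\wedge x]\le Kx^{1-\beta}.$$
In the limit, the agents with $V_T^i\le xf$ contribute at most $Kx^{1-\beta}f$ in expectation, and the expected number of other agents is at most $Kx^{-\beta}$. Choose $x$ small, then $j$ large, and use Markov's inequality.

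(b) Suppose that $\Sigma/d_n\to1$ along a subsequence. Then $d_n\le Kf$. By independence, $n\mathbb E[1-e^{-\theta V_T/d_n}]\to\theta$ for $\theta=1,2$. Hence $n\mathbb E[(1-e^{-V_T/d_n})^2]\to0$. This contradicts
$$n\mathbb P(V_T\ge cf)\ge c\,n\mathbb P(R_{T-1}>1)\to c(1-\beta)>0 .$$
The claim about $Z_T$ follows because $Z^\infty_T\to\infty$ by Lemma 3.1.

(c) By (3.7), $\kappa\le Ke^{-aT}$. By (4.4), $g(T)\le n^{-c}e^{mT}$. So $h(T)^{1+b}\le n^{-c}e^{(m-a)T}$, that is, $h(T)\le n^{-c}e^{\lambda^2T/\Gamma}$. Now use Lemma 3.1 and Theorem 4.1.

(d) Take $\theta=0$ in (4.4) if $p\le1/2$, and $\theta=p/\gamma$ otherwise. This gives $g(t)\ge n^{-o(1)}e^{at}$ uniformly on $[0,T]$. Since $C\le K\kappa Gh^{-b}$, the budget equation implies
$$x_0\le n^{o(1)}(\kappa e^{aT})^{\gamma/\Gamma}+K\kappa e^{aT}.$$
Thus $\kappa g(T)\ge n^{-o(1)}$ and $f\ge n^{-o(1)}$, whereas $z_0e^{-\delta T}\le n^{-c}$. ∎

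**Remark 4.1.** For large $v$, the failure of the MFG does not depend on information or on optimality. Every admissible profile satisfies
$$Z_T\le z_0+\delta\Big(\max_i\sup_{t\le T}\frac1{\xi^i_t}\Big)\frac1n\sum_i\int_0^T\xi^i_tC^i_t\,dt .$$
By the reflection principle and the budget constraints, the right side is at most $n^{v+2\sqrt v+o(1)}$ with probability tending to one. Lemma 3.1 gives $Z^\infty_T\ge n^{2v/\Gamma-o(1)}$. If $\sqrt v>2\Gamma/(2-\Gamma)$, then $Z_T/Z_T^\infty\to0$ in probability for every sequence of admissible profiles.

## 5 Equilibrium Portfolio over Long Horizons

For $\alpha<1$, define
$$\chi(u)=\begin{cases}\dfrac{p(1-2\alpha)}{\gamma\Gamma}\,u+\dfrac k\Gamma\Big(\Big(\dfrac{\sqrt u}\gamma-1\Big)^+\Big)^2,&0\le u\le\gamma^2/p^2,\\[3mm]\dfrac{q(u+2\sqrt u)-\gamma}\Gamma,&\gamma^2/p^2\le u\le\Gamma^2/q^2,\\[3mm]\dfrac{qu}{\Gamma^2}+\dfrac k\Gamma,&u\ge\Gamma^2/q^2 .\end{cases}\tag{5.1}$$
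This function is continuous and vanishes at zero. It is convex on the first interval and strictly increasing afterwards. Two consequences will be used.

- If $\chi(v)>0$, then $\chi(u)<\chi(v)$ for all $u<v$.
- If $\chi(v)<0$, then $\alpha>1/2$ and $\chi<0$ on $(0,v]$.

Moreover, $\chi(v)>0$ exactly when $v>v_\alpha$, for a finite threshold $v_\alpha$. We have $v_\alpha=0$ for $\alpha<1/2$. For $\alpha>1/(1+p)$, we have $v_\alpha=(\sqrt{1+\gamma/q}-1)^2>\gamma^2/p^2$.

**Theorem 5.1.** *Assume $\mathbf{(A_w)}$ and $\mathbf{(A_v)}$, and if $w=0$ assume also $\chi(v)\ne0$. For any sequence of symmetric equilibria and every fixed $t>0$,*
$$\int_0^t(\pi_s-\pi^*)^2\,ds\to0\quad\text{in probability},\tag{5.2}$$
*where $\pi^*$ is given in (i) and (ii).*

**(i)** *If $w>0$, or if $w=0$ and $\chi(v)<0$, then $\pi^*=\mu/(\gamma\sigma^2)$.*

**(ii)** *If $w=0$ and $\chi(v)>0$, then*
$$\pi^*=\frac\mu{\sigma^2}\operatorname{med}\Big\{\frac1\Gamma,\ 1+\frac1{\sqrt v},\ \frac1\gamma\Big\},$$
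*and the equilibrium payoff is $J=n^{\Gamma\chi(v)+o(1)}$.*

**(iii)** *In case (ii), suppose that one agent observes all stocks while the others keep their equilibrium strategies. Her payoff is at most $KJ\log n$. If she holds a fixed constant proportion $\pi'\ne\pi^*$, her payoff is at most $n^{-c}J$ for some $c=c(\pi')>0$, whatever she consumes.*

Part (iii) shows that, when $\pi^*\ne\pi^\infty$, the mean field portfolio loses all but a vanishing fraction of the equilibrium payoff, even with full information.

The proof has three ingredients. The first converts convergence of the martingale (2.3) into convergence of portfolios.

**Lemma 5.1.** *Fix $t$. Let $(X',C',M')$ belong to a distributed strategy with initial wealth $x_0$, constant proportion $\pi^*$, and a deterministic consumption-to-wealth ratio that is bounded on $[0,t]$ uniformly in $n$. If*
$$\mathbb E|M_t-M'_t|+\mathbb E\int_0^t\xi_s|C_s-C'_s|\,ds\to0,$$
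*then (5.2) holds.*

*Proof.* By Doob's inequality, the continuous martingale $M-M'$ tends to zero uniformly on $[0,t]$ in probability. So do its quadratic variation and the process $\xi(X-X')$. We have
$$d\langle M-M'\rangle_s=\xi_s^2\big(\sigma X_s(\pi_s-\pi^*)+(\sigma\pi^*-\lambda)(X_s-X_s')\big)^2ds .$$
Since $\inf_{s\le t}\xi_sX_s'$ is bounded away from zero in probability, (5.2) follows. ∎

The second ingredient evaluates the Lagrangian on a unit interval. Put $I_r=[r,r+1]\cap[0,T]$ and
$$\Phi_r(x)=\min\big\{x^{-p/\gamma}h(r)^{-b},\ x^{-q/\Gamma}n^{k/\Gamma}\big\}.$$
The first term describes an agent who is negligible in the habit, and the second an agent who dominates it. For $\eta\ge1$,
$$\eta^{-p/\gamma}\Phi_r(x)\le\Phi_r(\eta x)\le\eta^{-q/\Gamma}\Phi_r(x).\tag{5.3}$$

**Lemma 5.2.** *Let $\alpha<1$, and let the other agents play a symmetric equilibrium. For every consumption process $C'$ of agent 1 with finite cost, distributed or not, and every positive $\mathcal F_r$-measurable $\eta$,*
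$$\mathbb E\int_{I_r}\Big(\frac1p(C'_s)^p(A_s+V'_s)^{-k}-\eta Y_sC'_s\Big)ds\le K\,\mathbb E\Phi_r(\eta Y_r).\tag{5.4}$$
*Conversely, $\mathbb E\Phi_r(Y_r)\le K\max L_y$ for all $r\le T$.*

*Proof.* Let $D=\int_{I_r}C'ds$, and define $\Theta$ from $C'$ as in (3.6). Hölder's inequality gives
$$\int_{I_r}(C')^p(A+V')^{-k}ds\le K\Big(\int_{I_r}\frac{C'_s\,ds}{(A_r+\Theta_s)^\alpha}\Big)^p\le K\min\{D^pA_r^{-k},\,n^kD^q\}.$$
Subtract $xD$ and maximize over $D$. The result is at most $K(1+(h(r)/A_r)^b)\Phi_r(x)$. Take $x=\eta\inf_{I_r}Y$. By (5.3),
$$\Phi_r(x)\le\Phi_r(\eta Y_r)\sup_{s\in I_r}(\xi_r/\xi_s)^{p/\gamma}.$$
Independence and (4.1) give (5.4).

For the converse, let $r\le T-1$. Consume only on $I_r$, at the constant rate $D=\epsilon\Phi_r(Y_r)/Y_r$ with $\epsilon\le1$. By (4.1), the utility is at least
$$c\min\{D^ph(r)^{-k},\,n^kD^q\}\ge c\epsilon^{-\gamma}Y_rD .$$
The cost term of $L_y$ is $\mathbb E[Y_rD]$. A small fixed $\epsilon$ gives the claim. For $r>T-1$, (5.3) gives $\mathbb E\Phi_r(Y_r)\le K\mathbb E\Phi_{T-1}(Y_{T-1})$. ∎

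The third ingredient locates the times and paths that carry the payoff. Sums over $r$ run over the integers in $[0,T]$. Set
$$\theta=\operatorname{med}\Big\{\frac q\Gamma,\frac1{\sqrt v},\frac p\gamma\Big\},\qquad T'=\lfloor T/2\rfloor,\qquad\Omega_\epsilon=\Big\{\Big|\frac{W_{T'}}{\lambda T'}-\theta\Big|\le\epsilon\Big\}.$$

**Lemma 5.3.** *Let $w=0$ and assume $\mathbf{(A_v)}$. Then $J\asymp\max L_y\asymp y$. Uniformly in $r\le T$, with $u=\lambda^2r/(2\log n)$,*
$$\mathbb E\Phi_r(Y_r)\le y\,\kappa^{\gamma/\Gamma}n^{\chi(u)+o(1)}.\tag{5.5}$$
*If $\chi(v)>0$, then $\kappa^{\gamma/\Gamma}=n^{-\chi(v)+o(1)}$, and for each $\epsilon>0$ there is $c>0$ such that*
$$\sum_{r<T'}\mathbb E\Phi_r(Y_r)+\sum_{r\ge T'}\mathbb E[\Phi_r(Y_r);\Omega_\epsilon^c]\le yn^{-c}.\tag{5.6}$$

*Proof.* The first claim is (3.4) with cost $x_0$. Put
$$H_r=\min\big\{\xi_r^{-p/\gamma}g(r)^{-k/\Gamma},\ \xi_r^{-q/\Gamma}n^{k/\Gamma}\big\}.$$
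Since $\kappa g\le h^{1+b}\le K+\kappa g$,
$$c\min\{\kappa^{\gamma/\Gamma}H_r,\ \kappa\xi_r^{-p/\gamma}\}\le\Phi_r(Y_r)/y\le\kappa^{\gamma/\Gamma}H_r .\tag{5.7}$$

By Lemma 4.1(iv) and Laplace's method, the paths with $W_r\approx\vartheta\lambda r$ contribute to $\mathbb EH_r$ the power of $n$ with exponent
$$\chi(u,\vartheta)=\min\Big\{\frac p\gamma u(1+2\vartheta)-\frac k\Gamma\omega(u),\ \frac q\Gamma u(1+2\vartheta)+\frac k\Gamma\Big\}-u\vartheta^2 .$$
For $u>0$ this is strictly concave in $\vartheta$. The two affine functions cross at $u^{-1/2}$ if $u\ge\gamma^2$, and beyond $1/\gamma$ otherwise. The maximizer is therefore $\operatorname{med}\{q/\Gamma,u^{-1/2},p/\gamma\}$, and substitution shows that the maximum is $\chi(u)$. This proves (5.5). When $u\to0$, the bound $\mathbb EH_r\le Ke^{ar}$ suffices.

Now let $\chi(v)>0$. By (5.4) and (5.5),
$$c\le\max L_y/y\le\kappa^{\gamma/\Gamma}n^{\chi(v)+o(1)}.$$
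For the reverse inequality, put $\ell=pv(1+2\theta)/\gamma-v\theta^2$. The converse part of Lemma 5.2 and (5.7), applied with $r=T$, give
$$K\ge n^{-o(1)}\min\{\kappa^{\gamma/\Gamma}n^{\chi(v)},\ \kappa n^\ell\}.\tag{5.8}$$
A direct calculation from $\chi(v)=\chi(v,\theta)$ shows that
$$(1+b)\chi(v)-\ell=b\min\{\ell-\omega(v),\ 1-v(1+\theta)^2\}.$$
If $v\theta^2\le1$, the first entry is nonpositive by (4.4). Otherwise the second entry is negative. Hence $\kappa n^\ell\ge(\kappa^{\gamma/\Gamma}n^{\chi(v)})^{1+b}$, and (5.8) gives $\kappa^{\gamma/\Gamma}n^{\chi(v)}\le n^{o(1)}$.

Finally, $(v,\theta)$ is the only maximizer of $\chi(u,\vartheta)$ on $[0,v]\times\mathbb R$. The terms with $r<T'$, and the paths with $|W_r/(\lambda r)-\theta|>\epsilon/2$, therefore contribute at most $yn^{-c}$. For $r\ge T'$, the Gaussian variable $W_{T'}/T'-W_r/r$ is independent of $W_r$ and has variance at most $1/T'$. Its absolute value exceeds $\lambda\epsilon/2$ with probability at most $n^{-c}$. This proves (5.6). ∎

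*Proof of Theorem 5.1.* **(i)** Suppose first that $w>0$. By (3.4),
$$y\operatorname{cost}(C)\le\mathbb E\int_0^TC_t^pZ_t^{-k}\,dt .$$
Fix $0<\epsilon<vp/\gamma$. By Hölder's inequality and the budget constraint, the set $\{Z_t>n^\epsilon\}$ contributes at most $Kn^{-\epsilon k}e^{\gamma aT}$.

On $\{Z_t\le n^\epsilon\}$, symmetry and Jensen's inequality allow us to replace $C$ by the average $\bar C=Z+Z'/\delta$. On this set,
$$\bar C^pZ^{-k}=Z^q(\bar C/Z)^p\le n^\epsilon\big(2+(\log Z)'/\delta\big).$$
Its contribution is thus at most $Kn^\epsilon\log n$. By (3.7), $y\ge ce^{\gamma aT}=n^{vp/\gamma+o(1)}$. We conclude that $\operatorname{cost}(C)\to0$, and hence $\mathbb E|M_T-x_0e^{-aT}\xi_TG_T|\to0$. Apply Lemma 5.1 to Merton's strategy without consumption.

Suppose next that $w=0$ and $\chi(v)<0$. By (3.3), the integrand of $L_y$ at the equilibrium plan is at least $(\gamma/p)YC$. By (5.4), (5.5) and $\kappa\le K$, consumption after time $T_n^*/2$ therefore costs at most $n^{-c}$. The corresponding parts of $B(\kappa)$ and $B(\kappa_\infty)$ are also at most $n^{-c}$, by (3.2) and
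$$a-\frac{mk}\Gamma=\frac{\lambda^2p(1-2\alpha)}{2\gamma\Gamma}<0 .$$
Lemma 4.2 now gives $B(\kappa)\to x_0$. Hence $\kappa/\kappa_\infty\to1$ and $\mathbb E\int_0^T\xi|C-C^\infty|\,ds\to0$. The mean field consumption-to-wealth ratio is
$$\frac{(Z^\infty_s)^{-b}}{\int_s^Te^{a(r-s)}(Z_r^\infty)^{-b}\,dr},$$
which is bounded on $[0,t]$ because $\kappa_\infty\le K$. Lemma 5.1 applies again.

**(ii)** Lemma 5.3 gives $J\asymp y=n^{\Gamma\chi(v)+o(1)}$. To identify $M_t$, we differentiate the optimal Lagrangian with respect to a random multiplier. For an $\mathcal F_t$-measurable $\eta$ with values in $[1/2,2]$, define
$$\mathcal V[\eta]=\sup_{C'}\mathbb E\int_0^T\Big(\frac1p(C'_s)^p\phi_s(V'_s)-\eta Y_sC'_s\Big)ds ,$$
where $C'$ ranges over plans adapted to $W$. We claim that, uniformly in $\eta$,
$$\frac{\mathcal V[\eta]}{\mathcal V[1]}\to\mathbb E[\eta^{-\theta}\mathcal E_t],\qquad\mathcal E_t=e^{\lambda\theta W_t-\lambda^2\theta^2t/2}.\tag{5.9}$$

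For $x>0$, let
$$F(x)=\sup_{C'}\mathbb E\int_{T'}^T\Big(\frac1p(C'_s)^p\phi_s(V'_s)-x\frac{\xi_s}{\xi_{T'}}C'_s\Big)ds ,$$
where $C'$ vanishes before $T'$ and is adapted to the increments of $W$ after $T'$. The function $F$ is finite, convex and nonincreasing. Scaling a plan by $d^{-1/\gamma}$ shows that
$$F(dx)\ge d^{-p/\gamma}F(x),\qquad d\ge1 .\tag{5.10}$$

Condition on $\mathcal F_{T'}$, and recall that consumption before $T'$ can only lower later utility. By (5.4) and (5.6),
$$\mathbb EF(\eta Y_{T'})\le\mathcal V[\eta]\le\mathbb EF(\eta Y_{T'})+Kyn^{-c},\qquad\mathbb E[F(Y_{T'});\Omega_\epsilon^c]\le Kyn^{-c}.\tag{5.11}$$
For the first inequality, approximate $\eta Y_{T'}$ from above by countably valued variables and use a nearly optimal plan for each value. In particular, $\mathbb EF(Y_{T'})\sim\mathcal V[1]\asymp y$.

Fix $x>0$. Consider the Gaussian densities of $-\log(x\xi_{T'-t})$ and $-\log\xi_{T'}$ at the point $\lambda^2T'(\vartheta+\frac12)$. Their ratio converges, uniformly for bounded $\vartheta$, to
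$$x^{-\vartheta}e^{-\lambda^2t\vartheta(1+\vartheta)/2}.$$
By (5.11), the values with $|\vartheta-\theta|>2\epsilon$ contribute $o(y)$ to $\mathbb EF(Y_{T'})$. They also contribute $o(y)$ to $\mathbb EF(xY_{T'-t})$. To see this, intersect with the independent event $\{|\log(\xi_{T'}/\xi_{T'-t})|\le1\}$, which has a fixed positive probability. On the intersection, $\Omega_\epsilon^c$ occurs for large $n$, and $F(xY_{T'-t})\le K_xF(Y_{T'})$ by (5.10). Letting $\epsilon\downarrow0$, we obtain
$$\frac{\mathbb EF(xY_{T'-t})}{\mathbb EF(Y_{T'})}\to x^{-\theta}e^{-\lambda^2t\theta(1+\theta)/2}.$$
The convergence is locally uniform in $x$ by monotonicity. By (5.10), the ratio is at most $K(1+x^{-p/\gamma})$. Conditioning on $\mathcal F_t$ and putting $x=\eta\xi_t$ proves (5.9).

Using the equilibrium plan in the definition of $\mathcal V[\eta]$ gives
$$\mathcal V[\eta]\ge\mathcal V[1]-y\,\mathbb E[(\eta-1)M_t].$$
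Let $\varrho=y/\mathcal V[1]$ and choose $\eta=1+\epsilon\operatorname{sgn}(\theta\mathcal E_t-\varrho M_t)$ with $\epsilon\le1/2$. Then (5.9) and Taylor's formula yield
$$\limsup_n\mathbb E|\theta\mathcal E_t-\varrho M_t|\le K\epsilon .$$
Hence $\varrho M_t\to\theta\mathcal E_t$ in $L^1$. Taking expectations gives $\varrho x_0\to\theta>0$, so $M_t\to x_0\mathcal E_t$ in $L^1$. Also $\mathbb E\int_0^t\xi C\,ds\le K_t\kappa\to0$ by (3.3).

The process $x_0\mathcal E$ is the martingale (2.3) of the strategy without consumption whose constant proportion satisfies $\sigma\pi^*=\lambda(1+\theta)$. This is the proportion stated in (ii), and Lemma 5.1 gives (5.2).

**(iii)** Let $C'$ be an admissible deviation, with payoff $J'$. For positive $\mathcal F_r$-measurable variables $\eta_r$, (5.4) gives
$$J'\le K\sum_r\mathbb E\Phi_r(\eta_rY_r)+y\sum_r\mathbb E\Big[\eta_r\int_{I_r}\xi_sC'_s\,ds\Big].\tag{5.12}$$
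By Lemma 5.2, $\sum_r\mathbb E\Phi_r(Y_r)\le Ky\log n$. The choice $\eta_r=1$ thus gives $J'\le KJ\log n$.

Now let the proportion be the constant $\pi'\ne\pi^*$, and put $\theta'=\sigma\pi'/\lambda-1$. Then
$$\xi_{T'}X'_{T'}\le x_0\exp\big(\lambda\theta'W_{T'}-\lambda^2\theta'^2T'/2\big).$$
For $\epsilon<|\theta'-\theta|$, the supermartingale property and Girsanov's theorem give
$$\mathbb E\Big[\mathbf 1_{\Omega_\epsilon}\int_{T'}^T\xi_sC'_s\,ds\Big]\le n^{-c}.$$
Take $\eta_r=n^d$ on $\Omega_\epsilon$ for $r\ge T'$, and $\eta_r=n^{-d}$ in all other cases. By (5.3), (5.6) and (5.12),
$$J'\le Ky\big(n^{-dq/\Gamma}\log n+n^{dp/\gamma-c}+n^{d-c}+n^{-d}\big).$$
A small $d>0$ completes the proof. ∎

## 6 Numerical Illustrations of the Phase Transitions

The numbers in this section are values of the limiting formulas, not simulations of a finite game. We take $\mu=\sigma=0.2$ and $p=0.4$, as in one of the experiments of Bo, Wang and Yu (2024). Then $T_n^*=0.72\log n$, which is about $10$ for one million agents. Doubling the critical horizon requires squaring the population.

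The mean field portfolio is $8.33$ for every $\alpha$ and $T$. For $w=0$, Theorem 5.1 gives the following values of $\pi^*$.

| $T/\log n$ | 2 | 8 | 32 | 200 | 1152 |
|---|---|---|---|---|---|
| $\alpha=0.4$ | 8.33 | 7.50 | 6.58 | 6.58 | 6.58 |
| $\alpha=0.9$ | 8.33 | 8.33 | 6.25 | 5.50 | 5.21 |

For $\alpha=0.4$, the portfolio leaves Merton's value continuously at $T=4.5\log n$. It reaches the internal habit value near $T=20.1\log n$.

For $\alpha=0.9$, agents spend their budget early and keep Merton's portfolio as long as $T/\log n<18$. Beyond that point, saving for a small chance of becoming one of the dominant consumers is worth more than consuming early. The limiting portfolio then drops from $8.33$ to $6.67$.

## 7 Conclusions

For identical agents with multiplicative external habits and distributed strategies, we constructed exact symmetric equilibria and analyzed them on horizons of order $\log n$. The MFG describes the habit before $T_n^*$ and fails after it. Without a bequest and for $\alpha<1$, the prospect of dominating the benchmark moves the initial portfolio from the external habit value to the internal one as $T/\log n$ grows. In between lies a phase in which the portfolio does not depend on preferences.

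Several questions remain open. We have not proved that an exact equilibrium exists when all agents observe all stocks; Theorem 5.1(iii) only bounds the gain of one informed deviator. We have not treated asymmetric equilibria, the habit at $v=\gamma^2$, or the portfolio at $v=v_\alpha$. It would also be of interest to identify the limiting law of the habit above the critical horizon, where the few dominant agents play a game among themselves.
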